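# Tight Quantum Value-Query Bounds for Cardinality-Constrained Binary Optimization with Bounded Integer Coefficients and $\log n\le k\le n/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grover adaptive search minimizes a binary polynomial over the $n$-bit strings of weight $k$ with $O\big(\sqrt{\binom nk/M}\big)$ oracle calls, where $M$ is the number of optima. We determine how far this count can be lowered. Suppose that the objective has fixed degree $d\ge2$ and integer coefficients bounded by a constant, that it is accessible only through its values on feasible strings, and that $\log n\le k\le n/2$. We prove that exact minimization with bounded error needs $\Omega\big(n^d/\log\binom nk\big)$ quantum queries, and we give an algorithm that matches this up to a constant factor. For $d=2$ the lower bound holds for unweighted densest $k$-subgraph. With coefficients in $\{0,\pm1\}$ it survives the promise $M\ge\binom nk^{1-\varepsilon}$, for every fixed $\varepsilon>0$. If infeasible strings may also be queried, the complexity is $\Theta(n^{d-1})$. The main tool turns any algorithm with few value queries into one whose states keep a low Fourier degree throughout. All bounds count queries, not running time.

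## I. Introduction

Portfolio selection and the densest $k$-subgraph problem both ask for $k$ out of $n$ items that optimize a polynomial of low degree. Their common form is binary polynomial programming with fixed cardinality (BPP-FC):

$$
\operatorname*{arg\,min}_{\mathbf x\in\mathcal C}\ f(\mathbf x)=\sum_{|S|\le d}c_S\prod_{i\in S}x_i,\qquad \mathcal C=\{\mathbf x\in\{0,1\}^n:|\mathbf x|=k\}. \tag{1}
$$

Grover adaptive search (GAS) [2, 3] can treat the constraint softly, by adding a penalty and searching all $2^n$ strings. Yuan, Wu, Chen, Cheng and Barnes [1] treat it as a hard constraint. Their search never leaves $\mathcal C$, and it uses $O\big(\sqrt{\binom nk/M}\big)$ oracle calls when there are $M$ optima.

The optimality of Grover search does not make this count optimal, because $O(n^d)$ values determine $f$ on $\mathcal C$. In this article we find the optimal count. For fixed $d\ge2$, integer coefficients bounded by a constant, and $\log n\le k\le n/2$, it is

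$$
\Theta\!\left(\frac{n^d}{\log\binom nk}\right) \tag{2}
$$

quantum evaluations of $f$ on feasible strings. Our main contribution is the lower bound. It shows that deciding whether the minimum is zero costs as much, up to a constant, as learning $f$ on all of $\mathcal C$.

Learning from values is well understood. Montanaro [5] learns degree-$d$ multilinear polynomials over a fixed finite field with $\Theta(n^{d-1})$ quantum queries. Lee, Santha and Zhang [6] give nearly tight bounds for learning a graph from cut values or induced edge counts. Lower bounds for learning rest on the length of the output, so they do not apply to optimization. Lower bounds for reading coefficients one at a time do not transfer either. Connectivity, for example, needs $\Theta(n^{3/2})$ quantum edge queries [7] but only polylogarithmically many cut values [6].

The closest lower bound we know is that of Gilani and Zhou [8]. They show that detecting a clique of fixed size $k$ needs $n^{2-O(1/\sqrt k)-o(1)}$ edge queries. Simulating a value query by edge queries costs a factor $\binom k2$, so this gives nothing when $k$ is proportional to $n$. One could instead try a communication argument [9] based on Sherstov's $\Omega(N^{1-\delta})$ bound for constant-width DNFs on $N$ bits [10], but that gives up the factor $N^\delta$. Quantum lower bounds are also known for submodular [11] and continuous convex [12] objectives. Classically, exact weighted max-cut needs $\Theta(n^2)$ deterministic cut queries [13].

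The difficulty is that one query can depend on almost every coefficient. We overcome it by setting aside a random half of the input as a reference. A purification of that half records, approximately, the phases that the algorithm has applied to the other half. Once the recorded phases are removed, every state of a $T$-query algorithm has degree $O\big(T\log\binom nk\big)$, up to a negligible error. Such an algorithm cannot notice a planted codeword, although the codeword changes the optimum.

Section II fixes the model and Sec. III gives the algorithm. Section IV proves the lower bound from four properties of a family of instances, which Sec. V constructs. Section VI compares the resulting costs, and Sec. VII lists what remains open.

## II. Value oracles and site algorithms

Throughout, $d\ge2$, $W\ge1$ and $0<\gamma\le1$ are fixed, $n$ is sufficiently large, and

$$
\gamma\log n\le k\le n/2,\qquad c_S\in\mathbb Z,\qquad |c_S|\le W. \tag{3}
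$$

Implied constants may depend on $d,W,\gamma$, and $\log$ has base two. An algorithm must succeed with probability at least $2/3$ on every input. Computation between queries is free.

*Value oracles.* Let $Q$ be the least power of two above $2^{d+2}W(n+1)^d$, and let $\omega=e^{2\pi i/Q}$. For a query domain $\mathcal X$ with $\mathcal C\subseteq\mathcal X\subseteq\{0,1\}^n$, the value oracle is

$$
\hat V|\mathbf x,b\rangle=\omega^{b f(\mathbf x)}|\mathbf x,b\rangle,\qquad \mathbf x\in\mathcal X,\ b\in\mathbb Z_Q. \tag{4}
$$

A Fourier transform turns it into the oracle that adds $f(\mathbf x)$ to a register. A wider register saves at most a factor of two, since one can compute and then uncompute $f(\mathbf x)$.

We call the oracle *hard* if $\mathcal X=\mathcal C$ and *soft* if $\mathcal X=\{0,1\}^n$. A known penalty term costs no queries.

**Remark 1.** Up to a known phase, Eq. (4) is the controlled rotation inside the quantum dictionary of [1, 3]. The GAS oracle $\hat O_y$, which applies the sign of $f(\mathbf x)-y$, costs two value queries. Our lower bounds therefore apply to it as well.

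*Site algorithms.* Let $\mathbb F$ be a field with $q$ elements and let $F$ be a finite set, whose elements we call sites. Any vector-valued function $\psi$ of $z\in\mathbb F^F$ decomposes as $\psi=\sum_{A\subseteq F}\psi^A$, where $\psi^A$ collects the Fourier characters with support exactly $A$. The decomposition is orthogonal for the norm $\|\psi\|^2=\mathbb E_z\|\psi(z)\|^2$, with $z$ uniform.

A *site algorithm* of length $L$ starts from a fixed unit vector $\psi_0$ and sets

$$
\psi_l(z)=U_l(z)\psi_{l-1}(z),\qquad l=1,\dots,L,
$$

where each unitary $U_l$ depends on at most one site. It accepts with probability $\|\Pi\psi_L(z)\|^2$ for a fixed projector $\Pi$. A unitary that does not depend on $z$ preserves every $\|\psi^A\|$, and we absorb such unitaries into neighbouring steps.

## III. A query-optimal algorithm for fixed cardinality

The algorithm applies the Bernstein–Vazirani method [4], as in [5, 6], to differences of coefficients that can be seen from inside $\mathcal C$.

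Call $I=(i_1,\dots,i_d)\in[n-1]^d$ *admissible* if $i_{a+1}\ge i_a+2$ for all $a<d$. There are $\binom{n-d}{d}$ admissible tuples. For each of them put

$$
D_I=\sum_{\epsilon\in\{0,1\}^d}(-1)^{|\epsilon|}\,c_{\{i_1+\epsilon_1,\dots,i_d+\epsilon_d\}},\qquad |D_I|\le2^dW.
$$

A *box* is a nonempty product $A_1\times\dots\times A_d$ of admissible tuples such that $u=\sum_a|A_a|\le k$ and the pairs $\{i,i+1\}$, for $i\in\bigcup_aA_a$, are disjoint. Since $n-2u\ge k-u$, we can choose a set $Z$ of $k-u$ indices outside those pairs. Identifying sets with strings, we have

$$
\sum_{I\in A_1\times\dots\times A_d}D_I=\sum_{\epsilon\in\{0,1\}^d}(-1)^{|\epsilon|}f\Big(Z\cup\bigcup_a(A_a+\epsilon_a)\Big). \tag{5}
$$

Indeed, a monomial that misses some $A_a\cup(A_a+1)$ cancels on the right. Every other monomial has exactly one variable in each of these sets and contributes for exactly one $\epsilon$. All strings in Eq. (5) are feasible.

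The following partition is Lupanov's [14], with a limit on the width of the pieces.

**Proposition 1.** *Under (3), every set of admissible tuples can be partitioned into $O\big(n^d/\log\binom nk\big)$ boxes.*

*Proof.* Fix $i_1,\dots,i_{d-2}$ and the parities of $i_{d-1}$ and $i_d$. There are at most $4n^{d-2}$ choices. Each leaves a $0/1$ matrix with at most $n$ rows and $n$ columns.

Cut the rows into strips of height at most $h=\lceil\frac\gamma4\log(n/k)\rceil$. In each strip, group the columns by their pattern. Cut every group with a nonzero pattern into pieces of at most $\lfloor k/2\rfloor$ columns. A piece, together with the support of its pattern, gives a box. The parities and admissibility ensure disjointness, and $d-2+h+k/2\le k$.

As $2^h\le2n/k$, each matrix yields at most

$$
\lceil n/h\rceil\left(2^h+\frac{n}{\lfloor k/2\rfloor}\right)=O\!\left(\frac{n^2}{k\log(n/k)}\right)
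$$

boxes. Finally, $\log\binom nk=\Theta(k\log(n/k))$. ∎

> **Algorithm 1: Minimization by box queries**
>
> Let $P$ be the least power of two above $2^{d+1}W$.
>
> 1. Prepare the uniform superposition of all arrays $(y_I)$ over $\mathbb Z_P$, indexed by admissible tuples.
> 2. For $0\le t<\log P$, partition the set of $I$ for which bit $t$ of $y_I$ is one, using Proposition 1. For every box, query the strings in Eq. (5) with $b=(-1)^{|\epsilon|}2^tQ/P$.
> 3. Apply the inverse Fourier transform to every $y_I$ and measure.
> 4. Query a minimal set of feasible strings whose values, together with the $D_I$, linearly determine $f$ on $\mathcal C$. Output a minimizer.

**Theorem 2.** *Under (3), BPP-FC can be solved with certainty using $O\big(n^d/\log\binom nk\big)$ queries to the hard oracle, or $O(n^{d-1})$ queries to the soft oracle.*

*Proof.* In step 2 the query arguments are computed reversibly from $y$ and then erased. Queries with $b=0$ make all branches equally long. By Eq. (5), the total phase is $\exp(2\pi i\sum_Iy_ID_I/P)$. Step 3 therefore returns every $D_I$ modulo $P$, which determines $D_I$.

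The $D_I$ are linearly independent functionals of the coefficients, because $D_I$ is $c_{\{i_1,\dots,i_d\}}$ plus terms with a larger index sum. Their span has codimension

$$
\sum_{j\le d}\binom nj-\binom{n-d}d=O(n^{d-1}).
$$

Step 4 thus needs $O(n^{d-1})$ queries, which is within the bound since $\log\binom nk\le n$. With the soft oracle, run steps 1–3 with $\lfloor n/2\rfloor$ in place of $k$. ∎

## IV. The lower bound

The hard instances are polynomials $f_z$ indexed by strings $z\in\mathbb F^E$ on a set $E$ of sites. We first state what we need from them.

**Proposition 3.** *Under (3), there are constants $q$ and $0<c\le1$ for which the following objects exist: a set $E$ of at most $n^d$ sites; a positive multiple $r=O(\log n)$ of four; a nonempty list $\mathcal W$ of $r$-tuples of distinct sites, called witnesses; a matrix $H$ over $\mathbb F$ with $r$ columns; and polynomials $f_z$. They have these properties.*

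- **P1 (Additivity).** *$f_z$ has degree at most $d$ and coefficients in $\{0,1\}$. It has the form $f_z(\mathbf x)=f_0(\mathbf x)+\sum_{e\in E}f_e(\mathbf x,z_e)$ with integer-valued terms.*
- **P2 (Optimum).** *$\min_{\mathcal C}f_z=0$ if and only if $z_w\in\ker H$ for some $w\in\mathcal W$.*
- **P3 (Code).** *Any $r/2$ coordinates of a uniform element of $\ker H$ are uniform and independent. Moreover $|\mathcal W|\,|\ker H|\,q^{-r}\le1/n$.*
- **P4 (Sampling).** *If $A\subseteq E$ and $|A|\le cn^d$, then at most a fraction $2^{-r}n^{-5d}$ of the witnesses have $r/4$ or more sites in $A$.*

The proof is in Sec. V. The next two propositions do not depend on it.

### A. Few value queries give low degree

Let $\Gamma$ be the additive group of functions $\mathbb F\to\mathbb Z_Q$. For $\xi\in\Gamma^E$ write $\xi(z)=\sum_e\xi_e(z_e)$, and let $\xi_A$ be the restriction of $\xi$ to $A\subseteq E$. By P1, a value query is, up to a known phase, of the form

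$$
|j\rangle\mapsto\omega^{\eta_j(z)}|j\rangle,\qquad \eta_j\in\Gamma^E. \tag{6}
$$

Here $j=(\mathbf x,b)$ takes $K=Q|\mathcal X|$ values, and some $\eta_j$ is zero.

Random restrictions are a classical way to turn few monomials into low degree [15]. We need the stronger conclusion that all intermediate states of an algorithm have low degree. To obtain it we purify part of the input in a Fourier basis, as in Zhandry's recording method [16], and decode the purifying register.

**Proposition 4.** *Suppose that an algorithm makes $T$ queries of the form (6) and accepts with probability $\mathrm{acc}(z)$. Let $\lambda\ge2T\ln K$. Choose $R\subseteq E$ uniformly and put $F=E\setminus R$. With probability at least $1-e^{-\lambda}$ over $R$, there is a site algorithm on $z_F$ of length at most $(T+1)|E|$ that accepts with probability $\mathbb E_{z_R}\mathrm{acc}(z_R,z_F)$ and satisfies*

$$
\sum_{|A|>120q^2\lambda}\|\psi_l^A\|^2\le3e^{-2\lambda}\qquad\text{for every }l. \tag{7}
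$$

*Proof.* Let $\Xi$ be the set of sums of at most $T$ of the $\eta_j$, with repetitions allowed. As some $\eta_j$ is zero, $|\Xi|\le K^T\le e^{\lambda/2}$. For $\delta\in\Gamma$ define

$$
\rho(\delta)=1-\big|\mathbb E_\alpha\,\omega^{\delta(\alpha)}\big|^2=\tfrac12\,\mathbb E_{\alpha,\beta}\big|\omega^{\delta(\alpha)}-\omega^{\delta(\beta)}\big|^2,
$$

where $\alpha,\beta$ are independent and uniform in $\mathbb F$. For a tuple $\delta=(\delta_e)$ put $\rho_A(\delta)=\sum_{e\in A}\rho(\delta_e)$.

*Step 1: distances on $R$ control distances on $F$.* By convexity, $e^{t/3}+e^{-t}\le2$ for $0\le t\le1$. Hence $\mathbb E_R\exp(\rho_F(\delta)/3-\rho_R(\delta))\le1$ for every $\delta\in\Gamma^E$. Apply Markov's inequality and a union bound over at most $e^\lambda$ pairs. With probability at least $1-e^{-\lambda}$,

$$
\rho_F(\xi-\xi')\le3\rho_R(\xi-\xi')+6\lambda\qquad\text{for all }\xi,\xi'\in\Xi. \tag{8}
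$$

Fix such an $R$.

*Step 2: the reference register.* In $\mathbb C^\Gamma$, the vectors

$$
|\tilde\alpha\rangle=|\Gamma|^{-1/2}\sum_{u\in\Gamma}\omega^{-u(\alpha)}|u\rangle,\qquad\alpha\in\mathbb F,
$$

are orthonormal. The shift $u\mapsto u+\eta$ multiplies $|\tilde\alpha\rangle$ by $\omega^{\eta(\alpha)}$. Write $q^{-1/2}\sum_\alpha|\tilde\alpha\rangle=\sum_ug_0(u)|u\rangle$, and put $g(u)=\prod_{e\in R}g_0(u_e)$ for $u\in\Gamma^R$.

Add a register in the state $\sum_ug(u)|u\rangle$, and replace each query by

$$
|j,u\rangle\mapsto\omega^{\eta_{j,F}(z_F)}|j,u+\eta_{j,R}\rangle. \tag{9}
$$

The new register is a uniform superposition of orthonormal eigenvectors of all the shifts, one for each $z_R$. The modified algorithm therefore accepts with probability $\mathbb E_{z_R}\mathrm{acc}(z_R,z_F)$.

Just before any query, its state has the form

$$
\sum_{\xi}\sum_u g(u-\xi_R)\,\omega^{\xi_F(z_F)}\,v_\xi\otimes|u\rangle,\qquad\sum_\xi\|v_\xi\|^2=1. \tag{10}
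$$

Here $\xi$ ranges over sums of fewer than $T$ of the $\eta_j$, and $v_\xi$ does not depend on $z$. To see the normalization, run the original algorithm with the unitary $|j,\xi\rangle\mapsto|j,\xi+\eta_j\rangle$ in place of each query, starting from $\xi=0$. Its state is $\sum_\xi v_\xi\otimes|\xi\rangle$.

*Step 3: decoding the register.* We have

$$
|g_0(u)|^2=\frac1{q|\Gamma|}\sum_{\alpha,\beta}\omega^{u(\beta)-u(\alpha)}.
$$

Since $Q\ge3$, the function $\omega^{u(\alpha)-u(\beta)}$ has mean $1/q$ under this distribution whenever $\alpha\ne\beta$. Shifting the distribution by $\delta\in\Gamma$ multiplies that mean by $\omega^{\delta(\alpha)-\delta(\beta)}$. The total variation distance $\tau$ between the two distributions thus satisfies

$$
\tau\ge\frac1{2q}\max_{\alpha,\beta}\big|\omega^{\delta(\alpha)}-\omega^{\delta(\beta)}\big|\ge\frac{\sqrt{2\rho(\delta)}}{2q}.
$$

The standard inequality between fidelity and total variation now gives

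$$
\sum_u|g_0(u)|\,|g_0(u-\delta)|\le\sqrt{1-\tau^2}\le e^{-\rho(\delta)/(4q^2)}.
$$

For $u\in\Gamma^R$, let $\sigma(u)$ be a fixed element $\xi'\in\Xi$ that maximizes $|g(u-\xi'_R)|$. Draw $u_0$ from $|g|^2$. For $\xi,\xi'\in\Xi$,

$$
\Pr[\sigma(\xi_R+u_0)=\xi']\le\sum_u|g(u-\xi_R)|\,|g(u-\xi'_R)|\le e^{-\rho_R(\xi-\xi')/(4q^2)}.
$$

Sum this over those $\xi'$ with $\rho_R(\xi-\xi')>12q^2\lambda$, and use Eq. (8) for the others. For every $\xi\in\Xi$ we obtain

$$
\Pr\big[\rho_F\big(\xi-\sigma(\xi_R+u_0)\big)>38q^2\lambda\big]\le e^{-5\lambda/2}. \tag{11}
$$

*Step 4: removing the decoded phase.* Let $\hat\Lambda|u\rangle=\omega^{-\sigma(u)_F(z_F)}|u\rangle$. This unitary commutes with the original input-independent gates and with the final measurement. We may therefore apply $\hat\Lambda$ at the start and conjugate every query (9) by it, without changing the acceptance probability.

The conjugated query multiplies $|j,u\rangle$ by

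$$
\omega^{(\sigma(u)+\eta_j-\sigma(u+\eta_{j,R}))_F(z_F)}
$$

and then shifts $u$ by $\eta_{j,R}$. This phase is a product over the sites of $F$, and so is $\hat\Lambda$. Apply each of them one site at a time. The result is a site algorithm consisting of $T+1$ sweeps through $F$.

*Step 5: the degree.* Split $v_\xi=\sum_jv_{\xi,j}$ according to the query register. By Eq. (10), at any moment of a sweep the state is $\sum_\xi\Phi_\xi$, where

$$
\Phi_\xi=\sum_{j,u}g(u-\xi_R)\,\omega^{\delta(z_F)}\,v_{\xi,j}\otimes|u\rangle.
$$

The tuple $\delta\in\Gamma^F$ depends on $\xi,j,u$. Each of its coordinates is zero, or is the corresponding coordinate of one of

$$
\xi-\sigma(u),\qquad \xi+\eta_j-\sigma(u+\eta_{j,R}).
$$

This description includes the initial sweep, in which only $\xi=0$ occurs.

Both $\xi$ and $\xi+\eta_j$ belong to $\Xi$. For fixed $\xi$ and $j$, two applications of Eq. (11) show that $\rho_F(\delta)\le76q^2\lambda$, except on a set of $u$ whose mass under $|g(u-\xi_R)|^2$ is at most $2e^{-5\lambda/2}$.

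The component of the product function $\omega^{\delta(z_F)}$ on a set $A$ has squared norm

$$
\prod_{e\in A}\rho(\delta_e)\prod_{e\in F\setminus A}(1-\rho(\delta_e)).
$$

Weighted by $2^{|A|}$, these numbers sum to at most $e^{\rho_F(\delta)}$. For nonexceptional $u$, the total on sets with $|A|>120q^2\lambda$ is therefore at most $2^{-120q^2\lambda}e^{76q^2\lambda}\le e^{-3\lambda}$.

Terms of $\Phi_\xi$ with different $(j,u)$ lie in orthogonal subspaces that do not depend on $z$. So the part of $\Phi_\xi$ on these large sets has squared norm at most $3e^{-5\lambda/2}\|v_\xi\|^2$. By the triangle and Cauchy–Schwarz inequalities, the corresponding part of $\sum_\xi\Phi_\xi$ has squared norm at most $3|\Xi|e^{-5\lambda/2}\le3e^{-2\lambda}$. ∎

### B. Low degree hides a planted codeword

Planting a row of an orthogonal array goes back to Belovs and Špalek [17] and to Belovs and Rosmanis [18]. Splitting the state at a threshold of knowledge about the planted positions is an idea of Belovs, used in [8]. We need the following elementary version.

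**Proposition 5.** *Consider a site algorithm of length $L$, a set $S$ of sites and an integer $h\ge1$. Let $\nu$ be a distribution under which $z_S$ is $2h$-wise uniform, while the other sites are uniform and independent of each other and of $z_S$. Put*

$$
a_l=\Big(\sum_{|A\cap S|\ge h}\|\psi_l^A\|^2\Big)^{1/2}.
$$

*Then the acceptance probabilities under $\nu$ and under the uniform distribution differ by at most $4\sum_{l=1}^La_l$.*

*Proof.* Write $\|\cdot\|_\nu$ for the $L^2$ norm under $\nu$. Suppose that every nonzero component of a function $\phi$ has $|A\cap S|\le h$. Then $\|\phi(z)\|^2$ is a sum of functions that each involve at most $2h$ sites of $S$. Hence $\|\phi\|_\nu=\|\phi\|$.

Let $\phi_l=\sum_{|A\cap S|<h}\psi_l^A$, so that $\phi_0=\psi_0$ and $\|\psi_l-\phi_l\|=a_l$. Since $U_l$ depends on at most one site, the observation applies to $\phi_l-U_l\phi_{l-1}$. Thus

$$
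\|\phi_l-U_l\phi_{l-1}\|_\nu=\|(\phi_l-\psi_l)+U_l(\psi_{l-1}-\phi_{l-1})\|\le a_l+a_{l-1}.
$$

Each $U_l$ also preserves $\|\cdot\|_\nu$, so telescoping gives $\|\psi_L-\phi_L\|_\nu\le2\sum_la_l-a_L$. The observation also gives $\|\Pi\phi_L\|_\nu=\|\Pi\phi_L\|$. Consequently $\|\Pi\psi_L\|_\nu$ and $\|\Pi\psi_L\|$ differ by at most $2\sum_la_l$. Both are at most one, and the claim follows on squaring. ∎

Propositions 3–5 together give the main theorem.

**Theorem 6.** *Assume (3), and let $\mathcal C\subseteq\mathcal X\subseteq\{0,1\}^n$. Deciding whether $\min_{\mathcal C}f=0$ requires $\Omega(n^d/\log|\mathcal X|)$ quantum value queries on $\mathcal X$, even if all coefficients lie in $\{0,1\}$. The same bound holds for finding a minimizer.*

*Proof.* Put $\lambda=cn^d/(120q^2)$. Suppose that an algorithm decides the question for all $f_z$ with $T\le\lambda/(2\ln K)$ queries, accepting when the minimum is zero.

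For a uniform $R\subseteq E$, the expected fraction of witnesses that avoid $R$ is $2^{-r}$. As $r=O(\log n)$, we have $e^{-\lambda}\le2^{-r-1}$. So some $R$ satisfies the conclusion of Proposition 4 and is avoided by at least a fraction $2^{-r-1}$ of the witnesses. Fix this $R$ and its site algorithm, whose length is $L\le n^{2d}$.

Define a planted input as follows. Choose $w$ uniformly among the witnesses that avoid $R$, choose $z_w$ uniformly in $\ker H$, and choose all other sites uniformly. By P2, a planted input is accepted with probability at least $2/3$. By P2 and P3, a uniform input is accepted with probability at most $1/3+1/n$. In both cases $z_R$ is uniform and independent of $z_F$, so the site algorithm has the same two acceptance probabilities.

Apply Proposition 5 for each $w$, with $S$ the set of its sites and $h=r/4$. We bound the components with $|A|>cn^d$ by Eq. (7) and the others by P4:

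$$
\mathbb E_w\,a_l^2\le3e^{-2\lambda}+2^{r+1}\cdot2^{-r}n^{-5d}\le4n^{-5d}.
$$

The two acceptance probabilities therefore differ by at most $4L\cdot2n^{-5d/2}\le8n^{-d/2}$, a contradiction.

Hence $T>\lambda/(2\ln K)$. Since $|\mathcal X|\ge n$ and $Q=n^{O(1)}$, we have $\ln K=O(\log|\mathcal X|)$. Finally, a minimizer and one further query decide whether the minimum is zero. ∎

## V. Construction of the hard instances

We now prove Proposition 3. The constants are not optimized. Put

$$
J=6d,\qquad G=8(J+1),\qquad B=768d,\qquad\kappa=\frac{\gamma}{B^2G},
$$

$$
q=2^{\lceil5(J+1)/\kappa\rceil},\qquad\theta=\frac{(e^dq)^{-2G}}{G}.
$$

Let $s$ be the largest multiple of $G$ that is at most $\kappa\log n$, and let $r=Bs$. For large $n$,

$$
n^{4(J+1)}\le q^s\le n^{6(J+1)},\qquad 2^{d^2s}\le n^{1/128}. \tag{12}
$$

A witness will consist of $B$ blocks of $s$ sites each.

### A. Sites

A site will be a $d$-tuple of positions, one on each of $d$ sides. We need $\Omega(n^d)$ sites, yet the positions of a witness must span no sites other than its own. Dense graphs made of induced matchings are well known [19]. The version below has the sampling property that we need.

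A *type* is an element $(t,\tau)$ of $V_0=[s]\times\{0,1\}^{[d]\times[s]}$, and $t$ is its *class*. A type $(t,\tau)$ on side $a$ *agrees* with a type $(t',\tau')$ on side $a'\ne a$ if

$$
\tau(a',t')=\tau'(a,t).
$$

Let $E_0\subseteq V_0^d$ consist of the tuples whose entries agree pairwise. For every choice of classes, exactly a fraction $2^{-\binom d2}$ of the tuples lie in $E_0$.

A *position* is an element of $V=V_0\times[p]^J$, that is, a type and $J$ digits. Here $p$ is the largest integer with $Bdq|V|\le n/4$. Put $E_j=[p]^d$ for $1\le j\le J$, and define

$$
E_*=E_0\times E_1\times\dots\times E_J\subseteq V^d,\qquad E=[B]\times E_*.
$$

By Eq. (12) and $p^J\le n$, every $E_j$ with $0\le j\le J$ has at most $n^{1/6}$ elements. Also $|V|=\Theta(n)$, so $|E_*|=\Theta(n^d)$, and $|E|\le n^d$.

### B. Witnesses

We define a random tuple $(e_1,\dots,e_s)\in E_j^s$ for each $j$. For $j\ge1$ it is uniform.

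For $j=0$, let $\pi_1$ be the identity on $[s]$ and let $\pi_2,\dots,\pi_d$ be independent uniform permutations. The entry of $e_i$ on side $a$ has class $\pi_a(i)$. Choose the $ds$ strings $\tau$ uniformly, subject to the following rule: entries of $e_i$ and $e_{i'}$ on different sides agree exactly when $i=i'$.

The rule constrains disjoint pairs of bits. Given the permutations, the tuple is therefore a function of independent fair bits, each of which affects at most two of the $e_i$. Each $e_i$ is uniform among the elements of $E_0$ with its classes. The rule also gives:

$(\ast)$ A $d$-tuple whose entry on each side $a$ is taken from $e_{i_a}$ lies in $E_0$ only if $i_1=\dots=i_d$.

A *test* for $E_j$ is a tuple of sets $A_1,\dots,A_s\subseteq E_j$, each of density at most $\theta$. For $j=0$ we require the sets to be equal. A tuple $(e_1,\dots,e_s)$ *fails* the test if $e_i\in A_i$ for at least $s/G$ indices $i$.

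**Proposition 7.** *For each $0\le j\le J$ there is a list of $\ell=\lfloor n^{1/3}\rfloor$ tuples from the support of the above distribution such that every test is failed by at most a fraction $n^{-1/7}$ of the list.*

*Proof.* We first show that a random tuple fails a fixed test with probability at most $q^{-s}\le1/n$. For $j\ge1$ this probability is at most $2^s\theta^{s/G}\le q^{-s}$.

For $j=0$ we use Finner's inequality [20]. It states that if nonnegative $Y_i$ are functions of independent variables, and each variable affects at most two of the $Y_i$, then $\mathbb E\prod_iY_i\le\prod_i(\mathbb EY_i^2)^{1/2}$.

Let $A$ be the test set. Let $\mu(t_1,\dots,t_d)$ be its density among the elements of $E_0$ with these classes, and let $\mu_i$ be its density among those with first class $i$. Then $\sum_i\mu_i\le s\theta$. For $I\subseteq[s]$ with $|I|=s/G$,

$$
\begin{aligned}
\Pr[e_i\in A\text{ for all }i\in I]&\le\mathbb E_\pi\prod_{i\in I}\mu(i,\pi_2(i),\dots,\pi_d(i))^{1/2}\\
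&\le e^{(d-1)s}\prod_{i\in I}\mu_i^{1/2}\\
&\le e^{(d-1)s}(G\theta)^{s/(2G)}.
\end{aligned}
$$

The second line replaces each permutation by a uniform map, at a cost of $s^s/s!\le e^s$, and applies Jensen's inequality. The third line is the AM–GM inequality. Summing over at most $2^s$ sets $I$ gives at most $e^{ds}(G\theta)^{s/(2G)}=q^{-s}$.

Now draw $\ell$ tuples independently and put $m=\lceil sn^{1/6}\rceil+1$. The probability that $m$ or more of them fail a given test is at most $(\ell/n)^m\le2^{-m}$. There are at most $2^{s|E_j|}<2^m$ tests. So for some list every test has fewer than $m$ failures, and $m/\ell\le n^{-1/7}$. ∎

Fix these lists. A witness chooses, for each block $\beta\in[B]$ and each $0\le j\le J$, an entry $(e^j_1,\dots,e^j_s)$ of list $j$. Its $i$th site in block $\beta$ is $(\beta,e_i^0,\dots,e_i^J)$. The $r$ sites are distinct, and $|\mathcal W|=\ell^{B(J+1)}$.

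*Verification of P4.* Choose the constant $c\le1$ so that $cn^d<\theta^{J+1}|E_*|$, and let $|A|\le cn^d$. Take a uniform witness, fix a block, and reveal its choices in the order $j=0,\dots,J$.

Let $\mu_{i,j}$ be the density of $A$ among the sites of this block that begin with $e_i^0,\dots,e_i^j$. Let $\mu_{i,-1}<\theta^{J+1}$ be its density in the whole block. Say that $i$ *jumps* at $j$ if $\mu_{i,j}>\mu_{i,j-1}/\theta$. If site $i$ lies in $A$, then $\mu_{i,J}=1$, so $i$ jumps at least once.

Given the earlier choices, Markov's inequality shows that the values of $e_i^j$ that cause a jump have density at most $\theta$. For $j=0$ they do not depend on $i$. These sets thus form a test. By Proposition 7, the block has fewer than $(J+1)s/G=s/8$ sites in $A$, except with probability at most $(J+1)n^{-1/7}\le n^{-1/8}$.

A witness with $r/4$ or more sites in $A$ must have at least $B/8$ exceptional blocks. The blocks are independent, so this has probability at most $2^Bn^{-B/64}=2^Bn^{-12d}$. Since $2^r\le n^{B/128}=n^{6d}$, P4 follows.

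*Verification of P3.* We use the Gilbert–Varshamov argument. For a uniform $H\in\mathbb F^{(r/4)\times r}$, the expected number of nontrivial combinations of rows with weight at most $r/2$ is at most $q^{r/4}2^rq^{-r/2}<1$, as $q>16$. Fix an $H$ with no such combination.

Then $\ker H$ projects onto every set of $r/2$ coordinates, so it is $r/2$-wise uniform. Its density is $q^{-r/4}\le n^{-B(J+1)}$, whereas $|\mathcal W|\le n^{B(J+1)/3}$. This proves P3.

### C. The objective

A *slot system* consists of disjoint sets of variables, called slots, and a family of forbidden sets. Each forbidden set has size $2$ or $d$ and meets each slot at most once. A solution picks one variable from every slot and contains no forbidden set.

A system with at most $k$ slots and at most $n/2$ variables becomes an instance of Eq. (1) as follows. Add singleton slots until there are $k$ slots, and call the rest of the $n$ variables unused. Sum the monomials of all forbidden sets, of all pairs within a slot, and of all pairs that contain an unused variable.

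This polynomial has coefficients in $\{0,1\}$ and has no zero of weight above $k$. It has a zero in $\mathcal C$ exactly when the system has a solution.

We describe our system by listing the values of each slot, with one variable per value.

1. *Address slots.* For each block and each $j\in[J]$, a slot holds an index into list $0$ and an index into list $j$. Two address values in the same block are forbidden if their indices into list $0$ differ.

2. *Data slots.* For each block, side $a$ and class $t$, a slot holds a position of class $t$. On side $1$ it also holds a label $\alpha\in\mathbb F$. A value of the $j$th address slot of the block determines $i=\pi_a^{-1}(t)$. It hence determines the type and the $j$th digit of the side-$a$ position of site $i$. We forbid it together with every value of this data slot that has a different type or $j$th digit.

3. *Check slots.* Let $\alpha_1,\dots,\alpha_r$ be the labels, ordered like the sites of a witness. Split $H$ into $BG/4$ submatrices $H'$ of $s/G$ rows, with columns $H'_i$. For each $H'$ and each $i\in[r]$, a slot holds $(y,\alpha)\in\mathbb F^{s/G}\times\mathbb F$. Forbidden pairs enforce that $\alpha=\alpha_i$ and that the next slot has first component $y+\alpha H'_i$. The first slot contains only values with $y=0$. The last contains only values with $y+\alpha H'_r=0$.

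The input enters through one further family of forbidden sets. For each site $e=(\beta,v_1,\dots,v_d)$ and each $\alpha\ne z_e$, we forbid the data values $(v_1,\alpha),v_2,\dots,v_d$ on sides $1,\dots,d$ of block $\beta$.

There are $BJ+dr+BGr/4\le B^2Gs\le k$ slots. The data slots use at most $n/4$ variables. The address slots use $O(n^{2/3})$, and by Eq. (12) the check slots use $O(n^{3/4}\log n)$. So the system defines a polynomial $f_z$.

*Verification of P1 and P2.* The terms that depend on $z$ are

$$
f_e(\mathbf x,z_e)=\sum_{\alpha\ne z_e}x_{(v_1,\alpha)}\,x_{v_2}\cdots x_{v_d},
$$

with each variable taken from the appropriate block and side. This gives P1.

Consistent address values amount to a witness $w$, and they force the data slots to hold exactly the positions of $w$. By $(\ast)$, these positions span only the sites of $w$. The input-dependent sets are therefore avoided exactly when the labels equal $z_w$. The check slots can be filled exactly when the labels lie in $\ker H$. This gives P2 and completes the proof of Proposition 3. ∎

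**Remark 2.** For $d=2$, $f_z$ counts the edges that a vertex set induces in a simple graph. Passing to the complement graph shows that Theorem 6 holds for unweighted densest $k$-subgraph, with queries that return induced edge counts.

## VI. Resource analysis

Table I combines Theorems 2 and 6 with the classical bound proved in Appendix A.

| Algorithms | Oracle | Queries |
|---|---|---|
| GAS with a penalty [3] | soft | $O\big(\sqrt{2^n/M}\big)$ |
| GAS on the feasible set [1] | hard | $O\big(\sqrt{\binom nk/M}\big)$ |
| Best randomized | hard | $\Theta(n^d/\log k)$ |
| Best quantum | hard | $\Theta\big(n^d/\log\binom nk\big)$ |
| Best quantum | soft | $\Theta(n^{d-1})$ |

*Table I. Value queries for exact BPP-FC under assumption (3). The last three rows are worst-case bounds.*

With the hard oracle, the quantum advantage is a factor $\Theta\big(\log\binom nk/\log k\big)$, so the speed-up in queries is at most quadratic. For $d=2$ and $k=\Theta(n)$, the two costs are $\Theta(n)$ and $\Theta(n^2/\log n)$.

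Staying inside the feasible set helps GAS, but it costs an optimal algorithm a factor $\Theta\big(n/\log\binom nk\big)$. At $k=\lceil\log n\rceil$ this factor is $\Theta(n/\log^2n)$.

The cost of GAS falls as $M$ grows. The optimal worst-case cost is unchanged even under a strong promise of degeneracy.

**Corollary 8.** *Fix $0<\varepsilon<1/5$ and assume (3). Finding a minimizer requires $\Omega_\varepsilon(n^d/\log|\mathcal X|)$ quantum value queries even if the coefficients lie in $\{0,\pm1\}$ and $M\ge\binom nk^{1-5\varepsilon}$ is promised.*

*Proof.* Construct $f_z$ with $n'=\lfloor\varepsilon n\rfloor$ variables and cardinality $k'=\lfloor\varepsilon\gamma\log n\rfloor\le\varepsilon k$, using $\varepsilon\gamma/2$ in place of $\gamma$. On $n$ variables, put

$$
f'_z(\mathbf x)=f_z(x_1,\dots,x_{n'})-\sum_{i\le n'}x_i.
$$

Suppose that a monomial of $f_z$ equals one at a feasible string. Exchange one of its variables for an unselected variable beyond the first $n'$, which exists because $n-n'\ge k$. This does not increase $f'_z$.

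Hence some minimizer has $f_z=0$, and it selects $j\le k'$ of the first $n'$ variables. In particular, the minimum is $-k'$ exactly when $f_z$ has a zero of weight $k'$. Queries to $f'_z$ still have the form (6) with $K=Q|\mathcal X|$, so the proof of Theorem 6 applies.

The other $k-j$ selected variables of this minimizer are arbitrary. Therefore

$$
M\ge\binom{n-n'}{k-j}\ge(1-2\varepsilon)^k\binom n{k-j}\ge2^{-4\varepsilon k}\binom nk^{1-\varepsilon}\ge\binom nk^{1-5\varepsilon},
$$

where we used log-concavity of binomial coefficients and $\binom nk\ge2^k$. ∎

These bounds treat the objective as a black box. Algorithm 1 ends with a minimization that uses no queries but may take exponential time. Theorem 6 does not bound the running time when the coefficients are given explicitly. Its case $d=4$ concerns general quartics, and we make no claim for the special risk parity objectives of [1].

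## VII. Conclusion

For fixed degree, bounded integer coefficients and $\log n\le k\le n/2$, the number of value queries on feasible strings can be lowered from $\sqrt{\binom nk/M}$ to order $n^d/\log\binom nk$, and in the worst case no further. The lower bound depends on the query domain only through its size. Proposition 4 likewise uses only that each query is a sum over sites, so it also applies to cut and subset-sum oracles.

Two gaps remain. The first concerns the sign oracle $\hat O_y$ on feasible strings. Our lower bound holds for it, and binary search on a threshold held in a quantum register simulates a value query with $O(\log k)$ calls. We do not know whether this factor is necessary. The second concerns growing coefficients, for which Algorithm 1 pays a factor $O(\log W)$ that the lower bound does not capture.

## Appendix A: Classical query complexity

The classical row of Table I follows from standard tools.

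**Proposition 9.** *Under (3), the randomized query complexity of BPP-FC with the hard oracle is $\Theta(n^d/\log k)$.*

*Proof.* For the upper bound we use Lindström's theorem [21]: for fixed $P$, there are $O(m/\log m)$ subsets of $[m]$ whose subset sums determine every vector in $\{0,\dots,P-1\}^m$.

Fix $i_1,\dots,i_{d-1}$ and the parity of $i_d$. Cut the admissible values of $i_d$ into $O(n/k)$ pieces of size at most $\lfloor k/2\rfloor$. Every nonempty subset of a piece gives a box. So Eq. (5), applied to the shifted values $D_I+2^dW$, recovers all $D_I$ in the piece with $O(k/\log k)$ queries. The total is $O(n^d/\log k)$, and step 4 of Algorithm 1 finishes the task.

For the lower bound, let $m=\lfloor n/(4d)\rfloor$ and give Alice and Bob subsets of $[m]^d$. Deciding whether the subsets intersect requires $\Omega(m^d)$ bits of bounded-error randomized communication [22].

Take $2d$ slots with values in $[m]$, and force slots $a$ and $d+a$ to be equal for each $a\in[d]$. Forbid the tuples outside Alice's set on the first $d$ slots, and the tuples outside Bob's set on the last $d$. The polynomial of Sec. V C has minimum zero on $\mathcal C$ exactly when the two sets intersect.

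On a feasible string, each player's monomials sum to an integer between $0$ and $\binom kd$. The players can therefore answer a query with $O(\log k)$ bits, and $\Omega(n^d/\log k)$ queries are needed. ∎
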